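\documentclass{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{lem}{Lemma}

\newcommand{\diam}{\operatorname{diam}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title[]{A short proof that Stochastic Neighbor Embedding \\ separates clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shaham and Steinerberger showed that a global minimizer of the SNE loss keeps
well-separated clusters apart: for clusters of size $a$, their measure of mixing is at most
$200\log(2a)$. We give a half-page proof, with $15$ in place of $200$. A few more lines
give the bound $\log a+26$, which is optimal up to the additive constant. The argument
extends to t-SNE with its classical normalization.
\end{abstract}

\maketitle

\section{Introduction and main result}

\subsection{Introduction.}
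Stochastic Neighbor Embedding \cite{HR} and its successor t-SNE \cite{MH} draw
high-dimensional data in few dimensions by minimizing a loss functional. Shaham and
Steinerberger \cite{SS} proved that global minimizers of the SNE loss approximately
preserve well-separated clusters, however many there are. Later guarantees
\cite{AHK,CM,LS} concern the gradient iteration of t-SNE, chiefly its early exaggeration
phase, while \cite{LM} describes data on which global minimizers collapse. We know of no
proof of the theorem of \cite{SS} other than the original one.

This note gives a simpler proof. The outline is still that of \cite{SS}: the loss controls
the amount of mixing, and an explicit embedding has small loss. We choose that embedding so
that a single count handles both it and the data, and we evaluate its loss by an identity.
Most of the original estimates are then no longer needed.

\subsection{SNE and the Setup}
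Throughout, $\mathcal X\subset\mathbb R^D$ is the union of $n$ clusters $B_1,\dots,B_n$,
with $a\ge2$ points each, such that
$$
\diam(B_i)\le1\qquad\mbox{and}\qquad
\|x-y\|\ge\sqrt{5\log n}\quad\mbox{for } x\in B_i,\ y\in B_j,\ i\ne j .
$$
We write $x\sim y$ if $x$ and $y$ are distinct points of the same cluster. Sums over pairs
run over ordered pairs. For a map $\psi$ from $\mathcal X$ to any Euclidean space, and for
$y\neq x$, put
$$
Z_\psi(x)=\sum_{z\ne x}e^{-\|\psi(x)-\psi(z)\|^2}
\qquad\mbox{and}\qquad
q_\psi(x,y)=\frac{e^{-\|\psi(x)-\psi(y)\|^2}}{Z_\psi(x)} .
$$
As in \cite{SS}, all scales are $\sigma_i=2^{-1/2}$. The input affinities are then
$p=q_{\id}$, where $\id$ is the inclusion of $\mathcal X$ in $\mathbb R^D$. An embedding is
any map $\psi:\mathcal X\to\mathbb R^d$, and its SNE loss is
$$
L(\psi)=\sum_{x\ne y}p(x,y)\log\frac1{q_\psi(x,y)} .
$$
The count mentioned above is the following.

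\begin{lem}
If $\psi$ keeps points of different clusters at distance at least $\sqrt{\log n}$, then
$Z_\psi(x)\le 2a-1$ for every $x\in\mathcal X$.
\end{lem}

\subsection{Quality of an Embedding.}
Let
$$
R_\psi(x,y)=\#\{z\in\mathcal X:\|\psi(z)-\psi(x)\|\le\|\psi(y)-\psi(x)\|\}.
$$
The quality introduced in \cite{SS} is the mean of $\log R_\psi$ over pairs from a common
cluster,
$$
Q(\psi)=\frac1{na(a-1)}\sum_{x\sim y}\log R_\psi(x,y).
$$
We use closed balls, count their centers, and count coinciding images with multiplicity.
The opposite conventions can only decrease $Q$. If $y$ is the $j$-th nearest to $x$, in the
embedding, among the points $y\sim x$, then $R_\psi(x,y)\ge j+1$. Hence, as noted in
\cite{SS}, every embedding has
$$
Q(\psi)\ge\frac{\log(a!)}{a-1}\ge\log a-1 .
$$

\subsection{Main result}
The following is \cite[Theorem 1.1]{SS}, with the same hypotheses and with the constant
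$200$ lowered to $15$. In \cite{SS} that constant is reached only for $n\gg a\gg1$.

\begin{theorem}[Main Theorem]\label{thm:main}
For all $n,D,d\ge1$ and $a\ge2$, every global minimizer
$\psi^*:\mathcal X\to\mathbb R^d$ of $L$ satisfies
$$Q(\psi^*)\le15\log(2a).$$
\end{theorem}

Two changes shorten the proof. First, \cite{SS} compares $\psi^*$ with clusters placed at
consecutive integers. The normalizer of that embedding is bounded by a Gaussian series, and
the normalizer of the data by a separate argument. We space the clusters $\sqrt{\log n}$
apart, so that the Lemma bounds both and no series appears. Second, \cite{SS} bounds $p$
from above and $q$ from below, in two cases each, multiplies these bounds and sums the
resulting error terms. We use instead that $p(x,\cdot)$ sums to $1$. This splits the loss
exactly into repulsion and attraction, and pairs within a cluster contribute no attraction
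at all.

The splitting itself is standard, see \cite{CP,HM}. The comparison of $R_\psi$ with
$1/q_\psi$ comes from \cite{SS}; we restore a term $+1$, omitted there, for the center of
the ball. Bounding a rank by an inverse probability is familiar from source coding
\cite{W} and from learning to rank \cite{BWBN}.

Refining one step of the proof brings the upper bound within a constant of the lower bound.

\begin{theorem}[Additive bound]\label{thm:add}
In the setting of Theorem \ref{thm:main}, $Q(\psi^*)\le\log a+26$.
\end{theorem}

Thus the geometric mean of $R_{\psi^*}$ over the pairs $x\sim y$ is comparable to the size
of one cluster.

\subsection{Extensions and t-SNE}
Both extensions discussed in \cite{SS} also hold in additive form. If the separation is
weakened to $\sqrt{(1+2/d)\log n}$, then $Q(\psi^*)\le\log a+64d$ (\S\ref{sec:dim}). Under
the original separation, the Gaussian in the output space may be replaced by any
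nonincreasing $f:[0,\infty)\to(0,\infty)$ with
\begin{equation}\label{eq:f}
f(r)\ge\alpha e^{-\beta r^2}\quad\mbox{for some }\alpha,\beta>0
\qquad\mbox{and}\qquad F:=\sum_{j=0}^\infty f(j)<\infty ,
\end{equation}
and then $Q(\psi^*)\le\log a+C_f$ (\S\ref{sec:kernel}). This remains true when the
affinities are symmetrized and normalized over all pairs at once. For
$f(r)=(1+r^2)^{-1}$ that is the classical t-SNE functional, with the fixed scales above,
which is not covered in \cite{SS}.

\subsection{Open questions.}
We have not tried to optimize the constant $26$, and we do not know whether
$Q(\psi^*)\le\log a$ always holds. As in \cite{SS}, the bounds are averages and concern
global minimizers. It would be interesting to have bounds for each individual pair, or for
local minimizers.

\section{Proofs}

\subsection{Proof of the Lemma}
\begin{proof}
The $a-1$ terms of $Z_\psi(x)$ from the cluster of $x$ are at most $1$ each, and the other
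$(n-1)a$ terms are at most $1/n$ each.
\end{proof}

\subsection{Proof of the Main Theorem}
\begin{proof}
The diameter condition and the Lemma, applied to the data, give
\begin{equation}\label{eq:Z}
(a-1)/e\le Z_{\id}(x)\le2a-1\le3(a-1).
\end{equation}
Let $\psi$ be any embedding. The points $z\ne x$ counted by $R_\psi(x,y)$ have
$q_\psi(x,z)\ge q_\psi(x,y)$, and $q_\psi(x,\cdot)$ sums to $1$. Hence
$R_\psi\le1+1/q_\psi\le2/q_\psi$. For $x\sim y$, \eqref{eq:Z} gives
$1/(a-1)\le3e\,p(x,y)$. Since every term of $L$ is nonnegative,
\begin{equation}\label{eq:QL}
Q(\psi)\le\log2+\frac{3e}{na}\sum_{x\sim y}p(x,y)\log\frac1{q_\psi(x,y)}
\le\log2+3e\,\frac{L(\psi)}{na}.
\end{equation}

Now let $\varphi$ send all of $B_i$ to $(i\sqrt{\log n},0,\dots,0)\in\mathbb R^d$. Since
$p(x,\cdot)$ sums to $1$,
\begin{equation}\label{eq:split}
L(\varphi)=\sum_x\log Z_\varphi(x)+\sum_{x\ne y}p(x,y)\,\|\varphi(x)-\varphi(y)\|^2 .
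\end{equation}
The Lemma bounds the first sum. In the second, only pairs from different clusters
contribute. There are fewer than $(na)^2$ of them, and each has
$\|\varphi(x)-\varphi(y)\|^2\le n^2\log n$ and, by the separation and \eqref{eq:Z},
$p(x,y)\le en^{-5}/(a-1)\le 2e/(an^5)$. Using $\log t\le t/e$ at $t=n^2$, we get
\begin{equation}\label{eq:test}
\frac{L(\psi^*)}{na}\le\frac{L(\varphi)}{na}
\le\log(2a-1)+\frac{2e\log n}{n^2}\le\log(2a-1)+1 .
\end{equation}
By \eqref{eq:QL}, $Q(\psi^*)\le\log2+3e(\log(2a)+1)$. As $\log(2a)\ge\log4>4/3$, this is at
most $(1/2+21e/4)\log(2a)<15\log(2a)$.
\end{proof}

The proof of the theorem of \cite{SS} is now complete. The remaining subsections prove the
refinements.

\subsection{The additive bound.}
\begin{proof}[Proof of Theorem \ref{thm:add}]
We subtract $\log a$ before paying the factor $3e$. Put $m=a-1$ and
$g(t)=t/e-\log t\ge0$. Writing $q=q_\psi$, the inequality $R_\psi\le1+1/q$ gives
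$R_\psi\le a\max\{1,1/(mq)\}$, and so $\log(R_\psi/a)\le g(mq)$. As $g$ is nonnegative, we
may argue as in \eqref{eq:QL}:
\begin{equation}\label{eq:sharp}
Q(\psi)-\log a\le\frac{3e}{na}\sum_{x\ne y}p(x,y)\,g\big(mq(x,y)\big)
\le3e\left(\frac{L(\psi)}{na}-\log m+1\right).
\end{equation}
The last step uses $mp(x,y)/e\le1$, which follows from \eqref{eq:Z}, and
$\sum_{x\ne y}q(x,y)=na$. By \eqref{eq:test} and $2a-1\le3m$, the right side at $\psi^*$ is
at most $3e(\log3+2)<26$.
\end{proof}

\subsection{Separation and the output dimension $d$.}\label{sec:dim}
Suppose that the separation is only $\sqrt{(1+2/d)\log n}$. The Lemma still applies to the
data, so \eqref{eq:Z} and \eqref{eq:sharp} remain valid. Following \cite{SS}, let $\varphi$
send the clusters to distinct points of $\{0,1,\dots,\lfloor n^{1/d}\rfloor\}^d$. Then
$$
Z_\varphi(x)\le a\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^d\le2^{d+1}(a-1).
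$$
Squared distances in the image are at most $dn^{2/d}$, and $p(x,\cdot)$ gives mass at most
$2en^{-2/d}$ to the clusters not containing $x$. Hence \eqref{eq:split} and
\eqref{eq:sharp} yield
$$
Q(\psi^*)\le\log a+3e\big((d+1)\log2+2ed+1\big)\le\log a+64d .
$$

\subsection{General kernels and t-SNE}\label{sec:kernel}
We return to the separation $\sqrt{5\log n}$. Let $f$ be as in \eqref{eq:f}. Multiplying
$f$ by a constant changes no affinity, so assume $f(0)=1$, whence $\alpha\le1$. Keep $p$ as
before, but define $Z_\psi$ and $q_\psi$ for embeddings with $f(r)$ in place of $e^{-r^2}$.
Set
$$
A(\psi)=\frac1{na}\sum_{x\ne y}p(x,y)\log\frac1{f(\|\psi(x)-\psi(y)\|)} .
$$
The loss with the classical t-SNE normalization is, up to an additive constant,
$$
T(\psi)=-\sum_{x\ne y}\frac{p(x,y)+p(y,x)}{2na}
\log\frac{f(\|\psi(x)-\psi(y)\|)}{\sum_z Z_\psi(z)}-\log(na).
$$
By concavity of the logarithm,
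$$
\frac{L(\psi)}{na}=A(\psi)+\frac1{na}\sum_x\log Z_\psi(x)
\le A(\psi)+\log\Big(\frac1{na}\sum_xZ_\psi(x)\Big)=T(\psi).
$$
So whether $\psi^*$ minimizes $L$ or $T$, we have $L(\psi^*)/(na)\le T(\varphi)$ for every
embedding $\varphi$.

Let $\varphi$ send $B_i$ to $(iFn,0,\dots,0)$. From $rf(r)\le\int_0^rf\le F$ we get
$f(Fn)\le1/n$, so the count in the Lemma gives $Z_\varphi(x)\le2a-1$. Distances in the
image are at most $Fn^2$, and $p(x,\cdot)$ gives mass at most $2en^{-4}$ to the clusters
not containing $x$. Therefore
$$
T(\varphi)\le\log(2a-1)+2e\big(\log(1/\alpha)+\beta F^2\big).
$$
The proof of \eqref{eq:sharp} used only that the output kernel is positive and
nonincreasing. For either normalization it now gives
$$
Q(\psi^*)\le\log a+C_f,\qquad
C_f=3e\Big(1+\log3+2e\big(\log(1/\alpha)+\beta F^2\big)\Big).
$$

\begin{thebibliography}{99}

\bibitem{AHK} S. Arora, W. Hu and P. K. Kothari, An analysis of the t-SNE algorithm for
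data visualization, \emph{Proc. COLT} (2018), arXiv:1803.01768.

\bibitem{BWBN} S. Bruch, X. Wang, M. Bendersky and M. Najork, An analysis of the softmax
cross entropy loss for learning-to-rank with binary relevance, \emph{Proc. ICTIR} (2019),
75--78.

\bibitem{CM} T. T. Cai and R. Ma, Theoretical foundations of t-SNE for visualizing
high-dimensional clustered data, \emph{J. Mach. Learn. Res.} 23 (2022).

\bibitem{CP} M. \'A. Carreira-Perpi\~n\'an, The elastic embedding algorithm for
dimensionality reduction, \emph{Proc. ICML} (2010).

\bibitem{HM} N. Haridas and R. Murray, On the abundance of critical points of the t-SNE
energy, arXiv:2609.04379 (2026).

\bibitem{HR} G. Hinton and S. Roweis, Stochastic neighbor embedding, \emph{Advances in
Neural Information Processing Systems} 15 (2002).

\bibitem{LM} R. Li and E. Mossel, Some theoretical limitations of t-SNE, arXiv:2604.13295
(2026).

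\bibitem{LS} G. C. Linderman and S. Steinerberger, Clustering with t-SNE, provably,
\emph{SIAM J. Math. Data Sci.} 1 (2019), 313--332.

\bibitem{MH} L. van der Maaten and G. Hinton, Visualizing data using t-SNE,
\emph{J. Mach. Learn. Res.} 9 (2008), 2579--2605.

\bibitem{SS} U. Shaham and S. Steinerberger, Stochastic Neighbor Embedding separates
well-separated clusters, arXiv:1702.02670 (2017).

\bibitem{W} A. D. Wyner, An upper bound on the entropy series, \emph{Information and
Control} 20 (1972), 176--181.

\end{thebibliography}

\end{document}
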